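# How Fast Can VESPER Learn? A Sharp Friction Threshold and a Balance Rule for Replica Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

VESPER learns a free energy from biased molecular trajectories and auxiliary walkers on a ladder of tempering levels. Its convergence theorem covers overdamped walkers without replica exchange, at learning rates that are exponentially small in the barrier height. We ask whether the model must learn that slowly, and find that replica exchange decides the answer. Call a ladder *balanced* if, among walkers that exchange, each walker's weight in the gradient is proportional to the strength with which the model acts on it. For balanced ladders, including all ladders without exchange, the true free energy is a locally exponentially stable equilibrium of the inertial population dynamics whenever $\eta L<\Gamma$. Here $\eta$ is the learning rate, $L$ the largest Hessian eigenvalue of the objective, and $\Gamma$ the friction rate. This holds for every potential, and the constant is sharp. Balance cannot be dropped. With equal level weights and a Fourier model on the periodic double well, exchanging physical walkers makes the true free energy unstable at exponentially small learning rates, and amplifies a small error to arbitrarily many $k_BT$ as the barrier grows. Every unbalanced allocation fails on some landscape. Balance can be restored by changing the level weights, at no cost in molecular dynamics.

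## 1 Introduction

Adaptive free-energy methods form a feedback loop: a model biases a simulation, and the simulation trains the model. The usual way to justify such a loop is to let the model change more slowly than the simulation mixes. In a metastable system this is a severe restriction, because mixing requires crossing every barrier that the bias leaves in place.

Kaplan, Pérez-Lemus, Hua, de Pablo and Vanden-Eijnden [1] introduced VESPER, in which all levels of a tempering ladder train one model. They prove conditional convergence of the overdamped population dynamics without exchange, below a learning rate set by the worst log-Sobolev constant on the ladder. Their algorithm also uses inertia and replica exchange. They show that exchange preserves the sampling laws at a fixed model, and hence the population gradient.

While the model moves, however, exchange has a second effect. A configuration can be pushed by the model at one level and then counted in the gradient at another. We ask how fast the model can learn before the true free energy loses stability, and whether exchange changes that limit.

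The results are as follows.

- **A sharp threshold without mixing constants.** Balanced ladders are locally stable for $\eta L<\Gamma$, whatever the barriers along or orthogonal to the collective variables. We give an explicit decay rate (Theorem 1). A nearly harmonic well shows that the threshold is optimal (Proposition 3).

- **Convergence with exchange.** The conditional convergence bound of [1] extends to balanced exchange with unchanged constants (Proposition 2).

- **Instability caused by exchange.** On the periodic double well, equal weights and exchange of physical walkers drive the model away from the true free energy. This happens for every choice of two or more levels and every order of the Fourier model (Theorem 4).

- **Necessity of balance.** When one population exchanges, balance is exactly the condition under which the friction criterion holds for all landscapes (Theorem 5).

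## 2 Methodology

### 2.1 Free energy and the tempering ladder

Energies are in units of $k_BT$. The configuration space $\mathcal X$ and the collective-variable (CV) space $\mathcal S$ are flat tori. The potential $U$ and the CV map $s:\mathcal X\to\mathcal S$ are smooth. We assume that the CV marginal $p$ of the Gibbs law is smooth and positive, and write $G_\star=-\log p$.

The model $G_\theta(s)$ is smooth in both arguments and has finitely many parameters. It represents $G_\star$ up to a constant at a parameter value that we take as the origin. Put $f=\nabla_\theta G_\theta|_{\theta=0}$.

Fix levels $0<\alpha_1<\dots<\alpha_K<1$ and weights $c_k>0$ with sum one. The objective of [1] is

$$
F(\theta)=\sum_k c_k\left[\frac1{\alpha_k}\log\int e^{-\alpha_kG_\theta}\,ds+\frac1{1-\alpha_k}\log\int e^{(1-\alpha_k)G_\theta}p\,ds\right].
$$

For every choice of weights it is minimized at $\theta=0$, where

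$$
\nabla^2F(0)=\sum_kc_k\operatorname{Cov}_{\pi_k}(f),\qquad \pi_k\propto p^{\alpha_k}.\tag{1}
$$

Let $\mu$ and $L$ be the smallest and largest eigenvalues of this matrix. We assume $\mu>0$.

### 2.2 Coupled dynamics with replica exchange

Level $k$ carries $n_k$ physical and $N_k$ auxiliary walkers. Walker $j$ has level $k(j)$, position $q_j$ and CV value $s_j$. Two coefficients describe its role: $b_j$ multiplies the model in its potential, and $a_j$ is its weight in the parameter update.

| Walker at level $k$ | Potential $V_j^\theta$ | $b_j$ | $a_j$ |
|---|---|---|---|
| auxiliary, $s_j=q_j\in\mathcal S$ | $\alpha_kG_\theta(s_j)$ | $\alpha_k$ | $c_k/N_k$ |
| physical, $q_j\in\mathcal X$, $s_j=s(q_j)$ | $U(q_j)-(1-\alpha_k)G_\theta(s_j)$ | $-(1-\alpha_k)$ | $-c_k/n_k$ |

Each population has its own mass $m$ and friction $\gamma$, with subscript $x$ for physical and $s$ for auxiliary walkers. With velocities scaled to unit variance, walker $j$ has the Langevin generator

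$$
m^{-1/2}\big(v_j\cdot\nabla_{q_j}-\nabla V_j^\theta\cdot\nabla_{v_j}\big)+\frac\gamma m(\nabla_{v_j}-v_j)\cdot\nabla_{v_j}.
$$

The *friction rate* is $\Gamma=\min\{\gamma_x/m_x,\gamma_s/m_s\}$. We also treat the overdamped generators $\gamma^{-1}(\nabla_{q_j}-\nabla V_j^\theta)\cdot\nabla_{q_j}$, for which we set $\Gamma=\infty$.

A population *exchanges* if every pair of its walkers on adjacent levels attempts to swap states at a fixed positive rate, with the Metropolis acceptance rule. An exchanging population forms one *block*. Every other walker is a block by itself. The generator $\mathcal G_\theta^J$ of block $J$, swaps included, preserves the product Gibbs law $\Pi_\theta^J$.

As in the convergence analysis of [1], we replace walker averages by expectations. This describes many copies of the ladder that share one model. The block laws $\nu_t^J$ and the parameters satisfy

$$
\frac d{dt}\nu_t^J(\varphi)=\nu_t^J(\mathcal G^J_{\theta_t}\varphi),\qquad
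\dot\theta_t=\eta\sum_J\sum_{j\in J}a_j\,\nu_t^J\big(\nabla_\theta G_{\theta_t}(s_j)\big).\tag{2}
$$

For overdamped walkers without exchange, these are the population equations of [1].

At $\theta=0$, both populations at level $k$ have CV law $\pi_k$. Hence $\theta=0$, $\nu^J=\Pi_0^J$ is an equilibrium of (2). Write $\nu_t^J=(1+u_t^J)\Pi_0^J$ and measure the error $\zeta_t=(u_t,\theta_t)$ by

$$
\|\zeta_t\|^2=|\theta_t|^2+\sum_J\|u_t^J\|^2_{L^2(\Pi_0^J)}.
$$

The equilibrium is *unstable* if there is a neighborhood of it that some solutions starting arbitrarily close to it leave.

Let $\mathcal K$ generate the evolution of $u$ when $\theta$ is frozen at $0$. It acts on functions of mean zero in each block. The *relaxation time* of the sampler is

$$
\tau=\int_0^\infty\|e^{t\mathcal K}\|\,dt .
$$

It is finite (Appendix A.1), and it equals the inverse spectral gap in the overdamped case.

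### 2.3 Balanced ladders and the friction threshold

The ladder is *balanced* if $a_j/b_j$ takes a single value $r_J$ on each block $J$. Explicitly,

$$
c_k\propto n_k(1-\alpha_k)\ \text{ if physical walkers exchange},\qquad
c_k\propto N_k\alpha_k\ \text{ if auxiliary walkers exchange}.\tag{3}
$$

A ladder without exchange is always balanced.

> **Theorem 1 (Friction threshold).** Suppose the ladder is balanced and $\eta L<\Gamma$. Set $\delta=1-\eta L/\Gamma$ and
> $$\kappa=\min\Big\{\frac{\eta\mu}2,\ \frac{\delta}{8\tau},\ \frac{\delta\,\Gamma}4\Big\}.$$
> For every $\kappa'<\kappa$ there is a constant $C$ such that every solution of (2) with $\|\zeta_0\|$ small enough satisfies $\|\zeta_t\|\le Ce^{-\kappa't}\|\zeta_0\|$ for all $t\ge0$.

The model therefore only needs to learn more slowly than the walkers' *velocities* relax. Barriers affect the decay rate through $\tau$, but they do not enter the condition $\eta L<\Gamma$. For $\eta L\le\Gamma/2$, the decay time is at most a constant multiple of $(\eta\mu)^{-1}+\tau+\Gamma^{-1}$. Any acceleration that exchange gives the frozen sampler is retained in $\tau$.

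Balance also lets the entropy argument of [1] accommodate exchange.

**Proposition 2 (Conditional convergence with exchange).** *Consider overdamped walkers on a balanced ladder, and let $H_t=\sum_Jr_J\operatorname{KL}(\nu_t^J\|\Pi^J_{\theta_t})$ with $H_0<\infty$. Assume along the trajectory that $|\nabla_\theta G_\theta|\le\mathsf B$, that $|\nabla F|^2\ge2\mu_0(F-F(0))$, and that each one-walker target satisfies a log-Sobolev inequality $I\ge2\lambda\operatorname{KL}$ with $\lambda/\gamma\ge\mathsf a$, where $I$ is the relative Fisher information. If $\eta<\mathsf a/\mathsf B^2$, then $F(\theta_t)-F(0)+H_t$ decays at rate at least $2\min\{\eta\mu_0,\mathsf a-\eta\mathsf B^2\}$.*

Condition (3) is easy to impose. Given the physical walkers, choose $c_k\propto n_k(1-\alpha_k)$. If the auxiliary walkers also exchange, choose $N_k\propto c_k/\alpha_k$. Neither choice changes the minimizer or the amount of molecular dynamics.

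### 2.4 Related work

**Learning with persistent walkers.** VESPER builds on variationally enhanced sampling [2] and persistent contrastive divergence [3]. The closest convergence result is that of [1], whose proof we follow in Proposition 2. Like the analyses in [4, 5], it requires a separation between learning and sampling.

**Langevin descent–ascent.** Wang and Chizat [6] and Seo, Shin, Monmarché and Choi [7] prove local stability of overdamped descent–ascent without such a separation. The overdamped, exchange-free case of Theorem 1 is an analogue of their results. Their arguments use reversible overdamped dynamics and the zero-sum structure of the game. Inertia removes the first property, and unbalanced exchange removes the second. Mourrat and Pillaud-Vivien [8] construct oscillating solutions of descent–ascent, whose equilibrium nevertheless remains locally stable. In Theorem 4 the equilibrium itself loses stability.

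**Spectral methods and feedback.** Hérau, Hitrik and Sjöstrand [9] use the indefinite Hermitian form defined by velocity reversal to show that the small eigenvalues of the Kramers–Fokker–Planck operator are real. We borrow this form and apply it to the coupled sampler and learner. Stability criteria based on a characteristic function appear for McKean–Vlasov equations in [10]. In control terms, balance says that sensor and actuator are collocated, a property whose loss is a classical source of instability in flexible structures [11].

**Replica ladders.** At a fixed target, faster swapping improves the large-deviation rate of sampling [12]. Ladders of CV biases also predate VESPER [13]. We know of no earlier result showing that exchange can destabilize a shared model, or identifying the allocations that prevent this.

## 3 Results on analytic landscapes

All examples live on a circle with the identity CV map. They have no hidden slow variables, and their objectives are convex in $\theta$.

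### 3.1 Nearly harmonic well: sharpness of the threshold

**Proposition 3.** *Take one level, unit masses and friction $\Gamma<\infty$ for both populations. On a circle of length $2\pi R$, let*
$$U=R^2\big(1-\cos(x/R)\big),\qquad G_\theta=U+\theta R\sin(x/R).$$
*For every $c>1$ and all large $R$, the equilibrium is unstable at $\eta=c\,\Gamma/L$.*

The harmonic well is thus a worst case. No anharmonicity or metastability lowers the stability threshold of a balanced ladder below $\Gamma/L$.

### 3.2 Periodic double well: instability caused by exchange

On $\mathbb R/2\pi\mathbb Z$, consider two identical wells separated by a barrier $\Delta$:

$$
U=\Delta\sin^2x,\qquad G_\theta=U+\sum_{l=1}^M(\theta_l\cos lx+\theta_l'\sin lx).\tag{4}
$$

For $M\ge2$, this is the usual Fourier model with its origin moved to the true free energy. Since $|f|^2=M$, we have $L\le M$. Without exchange, the equilibrium is therefore stable for every $\eta<\Gamma/M$ and every $\Delta$.

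Let $\chi(t)=\frac12\big(G_{\theta_t}(0)-G_{\theta_t}(\pi)\big)$ be half the learned free-energy difference between the wells. Its true value is zero.

> **Theorem 4 (Exchange destabilizes the true free energy).** In (4), take $K\ge2$, equal weights $c_k=1/K$ and one physical walker per level. Let only the physical walkers exchange. The dynamics may be inertial or overdamped, with any fixed masses, frictions and exchange rates. Fix $0<\alpha_0<\alpha_1$ and let
> $$e^{-\alpha_0\Delta}\le\eta\le\sqrt\Delta .$$
>
> (a) For all large $\Delta$, the equilibrium is unstable at every such $\eta$.
>
> (b) Start the walkers from their exact equilibrium laws $\Pi_0^J$, and the model from $U+\chi_0\cos x$ with any fixed $\chi_0>0$. As $\Delta\to\infty$, the function $t\mapsto\chi(\Delta t/\eta)$ converges locally uniformly to a function that increases to $+\infty$.
>
> (c) Keep the same initial data. Without exchange, the limit in (b) is the constant $\chi_0$. With exchange, balanced weights $c_k\propto1-\alpha_k$ and $\eta\to0$, the function $t\mapsto\chi(t/\eta)$ converges locally uniformly to a function that decreases to $0$.

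The mechanism is as follows. Suppose the model overestimates the free energy of the well at $0$. The correcting signal would be a net transfer of walkers between the wells, which requires barrier crossings. Exchange cannot change the total occupancies. It only sorts them, so that the strongly flattened levels receive the configurations in the well at $0$.

Those levels have wide distributions, so their mean of $\cos x$ falls short of $1$. The narrow levels in the other well come closer to $-1$. With equal weights, the physical average of $\cos x$ is therefore negative, and the update increases the error.

### 3.3 General allocations: necessity of balance

> **Theorem 5 (Balance is necessary).** Fix the levels, weights, walker numbers, masses, frictions and exchange rates. Suppose that exactly one population exchanges and that it violates (3). Fix $0<\alpha_0<\alpha_1$. There are smooth potentials $U_\Delta$ on the circle and one-parameter linear models, with $L$ bounded uniformly in $\Delta$, such that for all large $\Delta$ the equilibrium is unstable at every $\eta\ge e^{-\alpha_0\Delta}$.

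Theorems 1 and 5 give a dichotomy for exchange within one population. A balanced allocation is stable on every landscape when $\eta L<\Gamma$. For an unbalanced allocation, no positive bound on $\eta L$ guarantees stability on every landscape.

### 3.4 Identical populations: cancellation in symmetric tests

When both populations exchange, their imbalances can cancel. Suppose the CV map is the identity, the populations have equal masses, frictions and exchange rates, and $n_k=N_k\propto c_k$. The difference of the two linearized laws then responds to the model with coefficient $\alpha_k+(1-\alpha_k)=1$ at every level. The conclusion of Theorem 1 holds again (Appendix A.3).

The Müller–Brown exchange test of [1] has this symmetry, so its population dynamics cannot show the instability. The alanine dipeptide ladder of [1] lacks it. That ladder has equal weights, one physical walker per level and predominantly physical exchange, which is the allocation idealized in Theorem 4.

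## 4 Discussion and conclusion

Preserving the sampling laws at a fixed model does not make replica exchange safe during learning. The walkers that exchange must also enter the gradient in the proportions in which the model acts on them. With that balance, learning is locally stable up to a rate set by friction. Without it, the threshold can fall to the barrier-crossing scale, even for a convex objective on a one-dimensional double well.

These results concern population dynamics with plain gradient flow, interior tempering levels and a nondegenerate realizable model. Theorem 1 is local, and its neighborhood can depend on the landscape. Theorem 4 requires even the most flattened level to remain metastable. We do not claim that the runs of [1], which use neural networks, AdamW and strong flattening, were unstable. Finite-walker fluctuations and batch reuse are not treated.

## Appendix A. Proofs

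We omit the block index when working with one block. Inner products are linear in their first argument. The positive constants $C$ and $c$ may change from line to line.

### A.1 The frozen sampler

Let $\mathcal K_\theta$ be the adjoint of $\mathcal G_\theta$ in $L^2(\Pi_\theta)$, so that $\mathcal K=\mathcal K_0$. Let $\mathcal R$ reverse all velocities, with $\mathcal R=I$ in the overdamped case.

The swap part $X$ of the generator is bounded, self-adjoint and nonpositive, and it commutes with $\mathcal R$. Therefore $\mathcal K_\theta=\mathcal R\mathcal G_\theta\mathcal R$ is a Markov generator, and $\mathcal R\mathcal K$ is self-adjoint. The dissipation is

$$
\mathcal E(w):=-\operatorname{Re}\langle\mathcal Kw,w\rangle=\frac\gamma m\|\nabla_vw\|^2+\langle-Xw,w\rangle .\tag{5}
$$

In the overdamped case the first term is $\gamma^{-1}\|\nabla_qw\|^2$. These identities extend to the operator domain because smooth compactly supported functions form a core [14, Chapter 5].

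We use the following standard fact. Langevin dynamics on a torus with a smooth potential converges exponentially in operator norm on the mean-zero subspace of $L^2$ of its Gibbs law. This is the Poincaré inequality in the overdamped case and hypocoercivity in the inertial case [15, 16].

Exchange preserves this property. Choose $t_0$ so that the semigroup without exchange has norm at most $1/2$ at time $t_0$, and let $u_t=e^{t\mathcal K}u_0$ with $\|u_0\|=1$. Duhamel's formula and $\|Xu\|^2\le\|X\|\mathcal E(u)$ give

$$
\|u_{t_0}\|\le\tfrac12+\int_0^{t_0}\|Xu_t\|\,dt\le\tfrac12+\Big(\tfrac12t_0\|X\|\big(1-\|u_{t_0}\|^2\big)\Big)^{1/2}.
$$

Hence $\|e^{t_0\mathcal K}\|<1$ and $\tau<\infty$. It follows that $\|\mathcal K^{-1}\|\le\tau$. The growth bound $\omega_0$ of $e^{t\mathcal K}$ satisfies $\|e^{t\mathcal K}\|\ge e^{\omega_0t}$, so also $\omega_0\le-1/\tau$.

### A.2 Linearization

Define the vector-valued observables

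$$
A^J=\sum_{j\in J}a_j\big(f(s_j)-\pi_{k(j)}(f)\big),\qquad
B^J=\sum_{j\in J}b_j\big(f(s_j)-\pi_{k(j)}(f)\big).
$$

Let $\mathcal A$ be the generator of the linear system

$$
\partial_tu^J=\mathcal K(u^J+\theta\cdot B^J),\qquad \dot\theta=\eta\sum_J\Pi_0^J(A^Ju^J).\tag{6}
$$

For $\operatorname{Re}z>0$, the first eigenvalue equation gives $u=-\big(I-z(z-\mathcal K)^{-1}\big)\,\theta\cdot B$. This function is bounded because $e^{t\mathcal K}$ is Markov. Substitution shows that $z$ is an eigenvalue of $\mathcal A$ exactly when

$$
\det\big(zI+\eta T(z)\big)=0,\qquad
T(z)=\sum_J\Pi_0^J\Big[A^J\big(B^J-z(z-\mathcal K)^{-1}B^J\big)^{\!\top}\Big].\tag{7}
$$

The matrix $T$ is analytic for $\operatorname{Re}z>0$, and it is real and bounded on $(0,\infty)$. The determinant is therefore positive for large real $z$. If it is negative at some $z>0$, then $\mathcal A$ has a positive eigenvalue.

**Proposition S1 (Eigenvalues determine stability).** *If all eigenvalues of $\mathcal A$ have real part at most $-\kappa$, where $0<\kappa\le1/\tau$, then the conclusion of Theorem 1 holds with this $\kappa$. If some eigenvalue has positive real part, the equilibrium is unstable.*

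*Proof.* We first bound the nonlinear remainder. We have $d\Pi_\theta/d\Pi_0=1-\theta\cdot B-g_\theta$, where $g_\theta$ depends only on positions and is $O(|\theta|^2)$ in $C^2$. Since $\Pi_\theta$ is invariant for $\mathcal G_\theta$, a real test function $\varphi$ satisfies

$$
\begin{aligned}
\nu(\mathcal G_\theta\varphi)&=\langle u+\theta\cdot B+g_\theta,\mathcal G_\theta\varphi\rangle\\
&=\langle u+\theta\cdot B,\mathcal G_0\varphi\rangle+\langle\mathcal Kg_\theta,\varphi\rangle+\langle u+\theta\cdot B+g_\theta,(\mathcal G_\theta-\mathcal G_0)\varphi\rangle .
\end{aligned}
$$

The forces and acceptance probabilities are Lipschitz in $\theta$. By (5),

$$
\|(\mathcal G_\theta-\mathcal G_0)\varphi\|\le C|\theta|\big(\|\varphi\|+\mathcal E(\varphi)^{1/2}\big).
$$

The last two terms of the expansion are thus at most $C\|\zeta\|^2(\|\varphi\|+\mathcal E(\varphi)^{1/2})$. Also, $\sum_ja_j\pi_{k(j)}(\nabla_\theta G_\theta)=0$ for every $\theta$. The parameter equations in (2) and (6) therefore differ by $O(\|\zeta\|^2)$.

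Testing with $u$ and absorbing $\mathcal E^{1/2}$ into the dissipation gives $\|\zeta_t\|\le C\|\zeta_0\|$ on $[0,1]$ for small data. The same estimate for $\xi_t=\zeta_t-e^{t\mathcal A}\zeta_0$ gives $\frac d{dt}\|\xi_t\|^2\le C\|\xi_t\|^2+C\|\zeta_0\|^4$. With $E=e^{\mathcal A}$, we obtain

$$
\zeta_{n+1}=E\zeta_n+O(\|\zeta_n\|^2).\tag{8}
$$

The operator $\mathcal A$ is a bounded finite-rank perturbation of $\operatorname{diag}(\mathcal K,-\tau^{-1}I)$. Compact perturbations preserve the essential growth bound. Moreover, a growth bound that exceeds the essential one is the real part of an eigenvalue [17, Sections IV.2 and V.3]. Under the first hypothesis, the growth bound of $e^{t\mathcal A}$ is therefore at most $-\kappa$. Iterating (8) in an equivalent norm for which $\|E\|<e^{-\kappa'}$ proves stability.

For instability we use the standard argument of [18, Section 5.1]. The spectral radius $r>1$ of $E$ is attained by an eigenvalue of $\mathcal A$. Let $\zeta_0$ be $\varepsilon$ times the real part of an eigenvector, chosen real if the eigenvalue is real. Its $u$-component is bounded, so it defines probability laws for small $\varepsilon$.

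We have $c\varepsilon r^n\le\|E^n\zeta_0\|\le C\varepsilon r^n$ and $\|E^n\|\le Cr^{3n/2}$. Induction in (8) gives $\|\zeta_n-E^n\zeta_0\|\le C(\varepsilon r^n)^2$ while $\varepsilon r^n$ stays below a small constant. Thus $\|\zeta_n\|$ reaches a size independent of $\varepsilon$. ∎

### A.3 The friction threshold

*Proof of Theorem 1.* Give block $J$ the weight $r_J>0$ in the inner product and in $\mathcal E$. This does not change $\tau$. Let $\mathcal B\theta=(\theta\cdot B^J)_J$. Balance means $A^J=r_JB^J$, so the parameter equation in (6) becomes $\dot\theta=\eta\mathcal B^*u$. The walkers are independent under $\Pi_0$, so (1) gives

$$
\mathcal B^*\mathcal B=\sum_ja_jb_j\operatorname{Cov}_{\pi_{k(j)}}(f)=\nabla^2F(0).
$$

Let $(u,\theta)$ be an eigenvector with eigenvalue $\lambda$, and set

$$
d=-\operatorname{Re}\lambda,\qquad h=\mathcal B\theta,\qquad w=u+h,\qquad P=|\theta|^2/\eta .
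$$

By Proposition S1, it suffices to prove $d\ge\kappa$. The eigenvalue equations are $\mathcal Kw=\lambda u$ and $\lambda\theta=\eta\mathcal B^*u$. We have $u\ne0$, since otherwise $h=w=0$ and then $\theta=0$. The equations imply

$$
\langle u,h\rangle=\lambda P,\qquad \|w\|\le\tau|\lambda|\|u\|,\qquad
\mathcal E(w)=d\|u\|^2-\operatorname{Re}(\lambda^2)P.\tag{9}
$$

*Real eigenvalues.* The last identity excludes $\lambda>0$. If $\lambda=0$, then $w=0$ and $\|u\|^2=-\langle u,h\rangle=0$, which is impossible. Hence $d>0$.

Suppose $d<1/\tau$. Then $\|u+h\|<\|u\|$, so

$$
\mu|\theta|^2\le\|h\|^2<-2\operatorname{Re}\langle u,h\rangle=2d|\theta|^2/\eta .
$$

Every real eigenvalue therefore has $d\ge\min\{1/\tau,\eta\mu/2\}$.

*Nonreal eigenvalues.* Let $u_\pm=(u\pm\mathcal Ru)/2$ be the parts of $u$ that are even and odd in velocity. Since $\mathcal R\mathcal K$ is self-adjoint and $\mathcal Rh=h$, the number

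$$
\langle\mathcal R\mathcal Kw,w\rangle=\lambda\big(\|u_+\|^2-\|u_-\|^2\big)+\lambda^2P
$$

is real. Taking its imaginary part and dividing by $\operatorname{Im}\lambda$ yields

$$
\|u_+\|^2-\|u_-\|^2=2dP.\tag{10}
$$

Insert this and $\operatorname{Re}(\lambda^2)=2d^2-|\lambda|^2$ into (9) to obtain

$$
\mathcal E(w)=2d\|u_-\|^2+|\lambda|^2P.\tag{11}
$$

In the inertial case, the odd part of $w$ is $u_-$. The Gaussian Poincaré inequality in $v$ gives $\mathcal E(w)\ge\Gamma\|u_-\|^2$. We also have $|\lambda|^2P=\eta|\mathcal B^*u_+|^2\le\eta L\|u_+\|^2$. By (11),

$$
(\Gamma-2d)\|u_-\|^2\le(1-\delta)\Gamma\|u_+\|^2 .
$$

If $d>\delta\Gamma/4$, we are done. Otherwise, since $1-\delta\le(1-\delta/2)^2$, we get $\|u_-\|^2\le(1-\delta/2)\|u_+\|^2$. This also holds in the overdamped case, where $u_-=0$. By (10),

$$
2dP\ge\tfrac\delta2\|u_+\|^2\ge\tfrac\delta4\|u\|^2>0 .\tag{12}
$$

In particular, $d>0$. Equations (11) and (9) now give

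$$
|\lambda|^2P\le\mathcal E(w)\le\|\mathcal Kw\|\|w\|\le\tau|\lambda|^2\|u\|^2 .
$$

Thus $P\le\tau\|u\|^2$, and (12) gives $d\ge\delta/(8\tau)$. ∎

**Identical populations.** In the setting of Section 3.4, the two blocks share $\Pi_0$ and $\mathcal K$. The pair $(u^{\rm aux}-u^{\rm phys},\theta)$ solves (6) for one block with $b_j=1$ and constant $a_j$. This system is balanced, so the proof above bounds its eigenvalues. If the pair vanishes on an eigenvector of the full system, the eigenvalue belongs to $\mathcal K$ and has real part at most $-1/\tau$. Proposition S1 then applies.

### A.4 The entropy bound with exchange

*Proof of Proposition 2.* Let $e=-\sum_ja_j(\nu_t-\Pi_{\theta_t})\big(\nabla_\theta G_{\theta_t}(s_j)\big)$, so that $\dot\theta=-\eta(\nabla F+e)$.

Swaps do not increase the relative entropy of a block, and log-Sobolev inequalities tensorize. The moving target contributes

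$$
-\nu_t^J\big(\partial_t\log\Pi^J_{\theta_t}\big)=\dot\theta\cdot\sum_{j\in J}b_j(\nu_t^J-\Pi^J_{\theta_t})\big(\nabla_\theta G_{\theta_t}(s_j)\big).
$$

Multiplying by $r_J$ turns $b_j$ into $a_j$. Summing over blocks gives $\dot H\le-2\mathsf aH-\dot\theta\cdot e$.

Let $H_j$ be the relative entropy of walker $j$'s marginal. The targets are products, so $\sum_j(a_j/b_j)H_j\le H$. Pinsker's inequality, Cauchy–Schwarz and $\sum_ja_jb_j=1$ give

$$
|e|^2\le2\mathsf B^2\Big(\sum_j|a_j|\sqrt{H_j}\Big)^2\le2\mathsf B^2H .
$$

As in [1], the mixed terms cancel:

$$
\frac d{dt}(F+H)\le-\eta|\nabla F|^2+\eta|e|^2-2\mathsf aH\le-2\eta\mu_0\big(F-F(0)\big)-2(\mathsf a-\eta\mathsf B^2)H .
$$

Gronwall's inequality completes the proof. ∎

### A.5 The harmonic limit

*Proof of Proposition 3.* At equilibrium every walker has potential $\alpha U$, and $\sum_ja_jb_j=1$. Hence

$$
T(z)=C_R(0)-z\int_0^\infty e^{-zt}C_R(t)\,dt,
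$$

where $C_R$ is the stationary autocorrelation of $f=R\sin(x/R)$ and $L=C_R(0)$.

As $R\to\infty$, the forces are uniformly Lipschitz and converge locally uniformly to $-\alpha x$. The Gibbs densities on $[-\pi R,\pi R]$ converge under a common Gaussian bound. Thus $C_R(t)$ converges boundedly to the autocorrelation of the harmonic oscillator, which solves

$$
C''+\Gamma C'+\alpha C=0,\qquad C(0)=1/\alpha,\qquad C'(0)=0.
$$

It follows that $\eta\to c\,\Gamma\alpha$ and that $T(z)\to(z^2+\Gamma z+\alpha)^{-1}$ locally uniformly in $\operatorname{Re}z>0$. The limiting form of (7) is

$$
z^3+\Gamma z^2+\alpha z+c\,\Gamma\alpha=0 .
$$

For $c>1$, the Routh–Hurwitz criterion gives a root with positive real part. By Hurwitz's theorem such a root persists for large $R$. Proposition S1 gives instability. ∎

### A.6 Averaging between barrier crossings

Theorems 4 and 5 use the same limit. On $\mathbb R/2\pi\mathbb Z$, introduce the well label and the rescaled coordinate

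$$
\sigma=\operatorname{sgn}\cos x,\qquad y=\sqrt\Delta\,\sin x .
$$

Let $U=W(y)$, where $W$ is a fixed smooth function equal to $y^2$ outside a compact set. Let $G_\theta=U+\theta\cdot f$. Each component of $f$ is either a fixed trigonometric polynomial or of the form $\psi(y)\cos x$ with fixed $\psi\in C_c^\infty(\mathbb R)$. Walkers of both types then have potential $V_j^\theta=\alpha_{k(j)}U+b_j\theta\cdot f$.

As $\Delta\to\infty$, the function $f$ stays bounded and converges locally in $C^1$, in the variable $y$, to a function $\bar f(\sigma,y)$. The Jacobian is $\sqrt\Delta\,|dx/dy|=(1-y^2/\Delta)^{-1/2}$. Hence the density of $\Pi_\theta$ converges locally uniformly to that of

$$
\bar\Pi_\theta\propto\prod_j\exp\big(-\alpha_{k(j)}W(y_j)-b_j\theta\cdot\bar f(\sigma_j,y_j)-v_j^2/2\big),
$$

with velocities omitted in the overdamped case. Laplace's method also gives $\sup_\Delta\Pi_0(e^{cy_j^2})<\infty$ for $c<\alpha_1$.

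Fix a block and let $S=\sum_j\sigma_j$, which swaps conserve. Call a family of functions $\varphi_\Delta(\sigma,y)$ *admissible* if it converges locally uniformly to some $\bar\varphi$ and $|\varphi_\Delta|\le C(1+|y|^2)$. Constants below do not depend on $\Delta$.

**Proposition S2 (Frozen occupancies).** *Let $\varepsilon\to0$ as $\Delta\to\infty$, with $\varepsilon\ge e^{-\alpha'\Delta}$ for some $\alpha'<\alpha_1$. Let $\theta(t)$ be $C^1$ paths, which may depend on $\Delta$, and put $D(t)=|\theta(0)|+\int_0^t|\dot\theta|$. Suppose that $\varepsilon\,\partial_t\nu_t=\nu_t\mathcal G_{\theta(t)}$ and $\nu_0\le C\Pi_0$.*

*(i) We have $\nu_t\le Ce^{CD(t)}\Pi_0$. For every fixed function $\Psi$,*
$$|\nu_t(\Psi(S))-\nu_0(\Psi(S))|\le C(1+t)e^{CD(t)-c\Delta}.$$

*(ii) Suppose the paths are uniformly Lipschitz on $[0,t_0]$ and converge to $\bar\theta$, and the initial law of $S$ converges to $\Lambda$. Let $\bar\nu_t$ be the law under which $S\sim\Lambda$ and the conditional law given $S$ is that of $\bar\Pi_{\bar\theta(t)}$. For admissible $\varphi_\Delta$ and bounded measurable $\vartheta$,*
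$$\int_0^{t_0}\vartheta(t)\,\nu_t(\varphi_\Delta)\,dt\to\int_0^{t_0}\vartheta(t)\,\bar\nu_t(\bar\varphi)\,dt.$$

*(iii) Let $B$ be a component of $B^J$, with limit $\bar B$, and let $\bar{\mathbb E}$ denote expectation under $\bar\Pi_0$. For admissible $\varphi_\Delta$,*
$$\Pi_0\Big[\varphi_\Delta\big(B-\varepsilon(\varepsilon-\mathcal K)^{-1}B\big)\Big]\to\bar{\mathbb E}\Big[\bar\varphi\big(\bar B-\bar{\mathbb E}[\bar B\mid S]\big)\Big].$$
*For $\varphi_\Delta=S$, the left side is $O(e^{-c\Delta})$.*

*Proof.* (i) The density $\rho=d\nu_t/d\Pi_{\theta(t)}$ solves

$$
\partial_t\rho=\varepsilon^{-1}\mathcal K_{\theta(t)}\rho+g\rho,\qquad g=-\partial_t\log\Pi_{\theta(t)},\qquad |g|\le C|\dot\theta|.\tag{13}
$$

The maximum principle gives $\rho\le Ce^{CD}$. Since $\Pi_\theta\le e^{C|\theta|}\Pi_0$, the first bound follows.

Choose $\iota<1$ with $\iota\alpha_1>\alpha'$, and a smooth function $\phi$ equal to $\sigma$ where $\sin^2x\le\iota$. Let $\mathcal N$ be the event that $\sin^2x_j>\iota$ for some walker. Then $\Pi_0(\mathcal N)\le C\sqrt\Delta\,e^{-\iota\alpha_1\Delta}$.

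Since $S$ takes finitely many values, we may take $\Psi$ to be a polynomial. Put $\Phi=\Psi(\sum_j\phi(x_j))$. This function is invariant under swaps and equals $\Psi(S)$ outside $\mathcal N$. Moreover,

$$
|\mathcal G_\theta\Phi|\le C\big(\Delta(1+|\theta|)+|v|\big)\mathbf 1_{\mathcal N}.
$$

Integrating $\frac d{dt}\nu_t(\Phi)=\varepsilon^{-1}\nu_t(\mathcal G_\theta\Phi)$ and using the first bound proves the second.

(ii) Let $\mathcal E_\theta$ be the dissipation (5) at parameter $\theta$. From (13),

$$
\frac d{dt}\Pi_{\theta(t)}(\rho^2)=-2\varepsilon^{-1}\mathcal E_{\theta(t)}(\rho)+\Pi_{\theta(t)}(g\rho^2).
$$

Hence $\int_0^{t_0}\mathcal E_{\theta(t)}(\rho)\,dt\le C\varepsilon$.

Regard $\rho$ as a bounded function of $(t,\sigma,y,v)$, extended by zero, and let $\bar\rho$ be a subsequential weak-$*$ limit. On compact sets, the Gibbs densities and acceptance probabilities are bounded below uniformly in $\Delta$. The dissipation bound therefore makes $\bar\rho$ invariant under every allowed swap. It also gives $\nabla_y\bar\rho=0$ in the overdamped case, and $\nabla_v\rho\to0$ locally in $L^2$ in the inertial case.

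In the inertial case, multiply (13) by $\varepsilon/\sqrt\Delta$ and use $\partial_x=\sqrt\Delta\cos x\,\partial_y$. The time derivative, the term $g\rho$, the thermostat and the swaps all tend to zero as distributions. So does the force term, because $\partial_yV_j^\theta$ is locally bounded and $\nabla_v\rho\to0$. What remains is

$$
\sum_j\sigma_jv_j\,\partial_{y_j}\bar\rho=0 .
$$

As $\bar\rho$ does not depend on $v$, it does not depend on $y$ either.

In both cases $\bar\rho$ depends only on $t$ and the signs. The allowed swaps generate all permutations of the block, so it depends only on $t$ and $S$. The exponential moment bound controls the tails and lets us pass to the limit against admissible functions. By (i), the limiting law of $S$ is $\Lambda$ for almost every $t$. This identifies every subsequential limit as $\bar\nu_t$.

(iii) For a small fixed $c_0>0$, apply (i) and (ii) with $\theta\equiv0$ to the probability laws $\nu_t=(1+c_0e^{t\mathcal K/\varepsilon}B)\Pi_0$. The left side of the claim equals

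$$
c_0^{-1}\int_0^\infty e^{-t}(\nu_0-\nu_t)(\varphi_\Delta)\,dt .
$$

Here $\nu_0$ converges to $(1+c_0\bar B)\bar\Pi_0$, while $\bar\nu_t=(1+c_0\bar{\mathbb E}[\bar B\mid S])\bar\Pi_0$. The bound $\nu_t\le C\Pi_0$ controls large $t$. For $\varphi_\Delta=S$, use the second bound in (i). ∎

### A.7 The periodic double well

*Proof of Theorem 4.* Here $W=y^2$. Under $\bar\Pi_\theta$, the $y_j$ are independent of the signs and are centered Gaussians of variance $1/(2\alpha_{k(j)})$. Taylor expansion at the two minima shows that

$$
\Delta(\cos lx-\sigma^l)\ \text{ is admissible, with limit }-\tfrac12l^2\sigma^ly^2.\tag{14}
$$

Define

$$
\bar\alpha=\frac1K\sum_k\alpha_k,\qquad
\Xi=\frac1K\sum_k\frac{\bar\alpha}{\alpha_k}-1,\qquad
Q=\sum_{l\le M,\ l\text{ odd}}l^2 .
$$

The arithmetic–harmonic mean inequality gives $\Xi>0$. We argue along an arbitrary sequence $\Delta\to\infty$ with $\eta$ in the stated range.

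(a) The symmetries $(x,v)\mapsto(-x,-v)$ and $x\mapsto x+\pi$, applied to all walkers, commute with $\mathcal K$. The modes $\cos lx$ with $l$ odd therefore form a diagonal block of $T$. We restrict (7) to these modes.

Put $q=Q\Xi/4$ and $z=\eta q/(2\Delta)$. Then $\varepsilon=z$ satisfies the hypothesis of Proposition S2. On each block of walkers, $a_j$ has a single value $a$, so

$$
A_l=aS+a\sum_j(\cos lx_j-\sigma_j).
$$

By Proposition S2(iii), the term $aS$ contributes $O(e^{-c\Delta})$ to $T(z)$. Under $\bar\Pi_0$ the signs are independent and fair. Thus, for odd $l'$,

$$
\bar B_{l'}-\bar{\mathbb E}[\bar B_{l'}\mid S]=\sum_j(b_j-\bar b)\sigma_j,
$$

where $\bar b$ is the mean of $b_j$ over the block. This vanishes for each auxiliary walker, which is a block by itself. On the physical block, $a=-1/K$ and $b_j-\bar b=\alpha_{k(j)}-\bar\alpha$. By (14),

$$
\Delta\,T_{ll'}(z)\to\frac{l^2}{2K}\sum_k\frac{\alpha_k-\bar\alpha}{2\alpha_k}=-\frac{l^2\,\Xi}4 .
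$$

The limiting matrix has rank one and trace $-q$. Since

$$
zI+\eta T(z)=\frac\eta\Delta\Big(\frac q2I+\Delta T(z)\Big),
$$

the matrix in parentheses converges to one with a simple eigenvalue $-q/2$ and all other eigenvalues equal to $q/2$. Its determinant is negative for large $\Delta$. Hence $\mathcal A$ has a positive eigenvalue, and Proposition S1 gives instability.

(b) The sine coefficients remain zero by reflection symmetry. Measure time in units of $\Delta/\eta$, so that $\varepsilon=\eta/\Delta$. The cosine coefficients satisfy

$$
\dot\theta_l=\sum_ja_j\,\nu_t\big(\Delta(\cos lx_j-\sigma_j^l)\big)+\Delta\sum_ja_j\,\nu_t(\sigma_j^l).\tag{15}
$$

For even $l$, the last sum is $\sum_ja_j=0$. For odd $l$, it is a linear combination of the block means $\nu_t^J(S)$, which start at zero. By Proposition S2(i), the last term is at most $Ce^{CD-c\Delta}$ on a bounded time interval.

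Jensen's inequality and Proposition S2(i) give

$$
c\,\nu_t(y_j^2)\le\log\nu_t(e^{cy_j^2})\le C(1+D).
$$

Consequently, $\dot D\le C(1+D)+Ce^{CD-c\Delta}$. Apply Gronwall's inequality up to the first time the last term reaches one. For large $\Delta$, this shows that $D$ and $\dot\theta$ are uniformly bounded on any fixed interval. We may thus extract a uniformly convergent subsequence and apply Proposition S2(ii) to the integrated form of (15).

We have $\chi=\sum_{l\text{ odd}}\theta_l$, and $\theta\cdot\bar f$ equals $\chi\sigma$ plus a constant. In the limit, each auxiliary sign stays fair. For the physical block, $S$ is distributed as a sum of $K$ fair signs. Given $S$, the signs have weights proportional to $\exp(-\chi\sum_k\alpha_k\sigma_k)$. Let $\bar\sigma_k(\chi)$ be the resulting mean of $\sigma_k$. By (14) and (15), every limit $\bar\chi$ solves

$$
\dot{\bar\chi}=\frac Q{4K}\sum_k\frac{\bar\sigma_k(\bar\chi)}{\alpha_k},\qquad\bar\chi(0)=\chi_0.\tag{16}
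$$

The right side is smooth and bounded, so the solution is unique and global, and the whole sequence converges.

Let $\chi>0$. Changing $(\sigma_k,\sigma_{k+1})$ from $(+,-)$ to $(-,+)$ preserves $S$ and multiplies the weight by $e^{-2\chi(\alpha_{k+1}-\alpha_k)}<1$. Therefore

$$
\bar\sigma_1>\dots>\bar\sigma_K,\qquad\sum_k\bar\sigma_k=0.\tag{17}
$$

The sequence $1/\alpha_k$ is also strictly decreasing. By Chebyshev's sum inequality, the right side of (16) is positive on $(0,\infty)$. So $\bar\chi$ increases and has no finite limit.

(c) Without exchange, the proof of (b) applies with every walker as its own block. All signs then stay fair, and $\dot{\bar\chi}=0$.

With exchange and $c_k\propto1-\alpha_k$, measure time in units of $1/\eta$ and take $\varepsilon=\eta$. Now $\dot\theta$ is bounded because $f$ is. Proposition S2(ii) gives

$$
\dot{\bar\chi}=-\lceil M/2\rceil\sum_kc_k\bar\sigma_k(\bar\chi).
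$$

The $c_k$ are strictly decreasing. By (17), the right side is negative for $\bar\chi>0$, and it vanishes at $0$. Hence $\bar\chi$ decreases to $0$. ∎

### A.8 Necessity of balance

*Proof of Theorem 5.* Let $J$ be the exchanging population. The coefficients $a_j$ and $b_j$ have the same sign, and within $J$ they depend only on the level. Define $\psi_k=1/(a_j+b_j)$ for any $j\in J$ at level $k$. Choose $\psi\in C_c^\infty(\mathbb R)$ equal to $\psi_k$ on $[2k,2k+1]$, and take the single feature

$$
f=\psi(y)\cos x .
$$

It has mean zero at every level, by the symmetry $x\mapsto\pi-x$. For large $\Delta$ it is nonconstant, so $0<\mu=L\le\sup\psi^2$.

Fix $\alpha'\in(\alpha_0,\alpha_1)$ and put $z=e^{-\alpha'\Delta}$. For any $W$ as in Appendix A.6, Proposition S2(iii) gives

$$
T(z)\to T_W:=\sum_{J'}\bar{\mathbb E}\Big[\bar A^{J'}\big(\bar B^{J'}-\bar{\mathbb E}[\bar B^{J'}\mid S]\big)\Big],
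$$

where $\bar A^{J'}=\sum_{j\in J'}a_j\sigma_j\psi(y_j)$ and $\bar B^{J'}=\sum_{j\in J'}b_j\sigma_j\psi(y_j)$. We choose $W$ to make $T_W$ negative.

First replace each $\psi(y_j)$ by the constant $\psi_{k(j)}$. A block with one walker then contributes zero. On $J$, put $t_j=a_j/(a_j+b_j)$, so that $\bar A^J=\sum_jt_j\sigma_j$ and $\bar B^J=S-\bar A^J$. The expression for $T_W$ becomes

$$
-\sum_{j\in J}(t_j-\bar t)^2,\tag{18}
$$

where $\bar t$ is the mean of the $t_j$. This is strictly negative because $a_j/b_j$ is not constant on $J$.

It remains to make $\psi(y_j)$ close to $\psi_{k(j)}$ in $L^2$. For large $R$, let $I_i=[2i,\,2i+e^{-R\alpha_i^2}]$. Set $W=-2R\alpha_i$ on $I_i$ and $W=y^2$ elsewhere. Then

$$
\int_{I_i}e^{-\alpha_kW}\,dy=\exp\Big(R\big[\alpha_k^2-(\alpha_k-\alpha_i)^2\big]\Big),
$$

while the integral outside these intervals stays bounded. As $R\to\infty$, the law of $y$ at level $k$ concentrates on $I_k$, where $\psi=\psi_k$. Conditional expectation is an $L^2$ contraction, so $T_W$ tends to (18).

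Fix $R$ with $T_W<0$. Smooth $W$ near its finitely many jumps, on intervals short enough to keep $T_W<0$, and set $U_\Delta=W(\sqrt\Delta\sin x)$. For large $\Delta$ and every $\eta\ge e^{-\alpha_0\Delta}$,

$$
z+\eta T(z)\le e^{-\alpha'\Delta}-\tfrac12|T_W|\,e^{-\alpha_0\Delta}<0 .
$$

By (7), $\mathcal A$ has a positive eigenvalue, and Proposition S1 gives instability. ∎
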